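# Distributed Non-Convex Optimization under Mobile Byzantine Attacks: One Bit per Coordinate per Step Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) relies on a large client population to keep the burden on each client small. We show that a Byzantine adversary who moves among the clients defeats this approach.

Consider finding an $\eta$-stationary point of an $L$-smooth average of $M$ heterogeneous losses on $\mathbb R^d$ with initial gap $\Delta$, and let $T=L\Delta/\eta^2$. Suppose that a small constant fraction of the replies can be replaced in every round, and that $dT\lesssim M\le \mathrm{poly}(d)$. We prove that reaching a dimension-free error costs $\Theta(dT)$ bits per client and $\Theta(MdT)$ bits in total. The lower bound covers all interactive randomized protocols, even when clients know their entire loss functions and have unlimited computation. The same bound holds for the accumulated cost of local differential privacy.

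We also determine the dependence on the corruption fraction and on the accuracy. If the adversary must choose its victims before the clients are sampled, $O(d)$ bits per client suffice. If every local loss is smooth and $T\gtrsim\sqrt d$, the cost is $\sqrt d\,T$, up to logarithmic factors in cost and accuracy.

## 1 Introduction

In FL, a parameter server (PS) trains a model with clients that have little bandwidth, hold private data, and may be faulty. Sign-based methods address these difficulties by sending one bit per gradient coordinate [2, 3]. Xiang and Su [1] analyzed such a method on heterogeneous data under *mobile* Byzantine faults, where the faulty set changes between rounds [4, 5, 6]. In each iteration, a participating client spends $d$ bits and a privacy loss proportional to $d$. This raises the question whether a better protocol could spend much less. It might sample clients, compress further, compute more locally, or recruit more clients.

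Existing results do not answer this question.

Heterogeneity forces an error floor [7], and high-dimensional robust estimators give dimension-free errors [8, 9]. Compressed robust methods [10, 11] provide upper bounds for a fixed faulty set. The lower bounds for private robust learning in [12, 13] reduce to one mean estimation problem, so they do not grow with the number of optimization steps. The multi-step communication lower bounds in [16, 17] restrict how iterates are formed and have no adversary.

Closest to our work, Cheu, Smith and Ullman [14] and Acharya, Sun and Zhang [15] showed that privacy and communication constraints amplify manipulation in non-interactive estimation. A one-shot bound leaves open the possibility of giving each optimization step to a different group of clients.

**Contributions.** We show that against a mobile adversary the same clients must pay the one-shot cost about $T$ times. To our knowledge, this is the first lower bound for Byzantine-resilient optimization that multiplies the number of clients, the dimension and the iteration complexity.

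- Let $\alpha$ be the corrupted fraction and $\sigma^2$ the largest directional variance of the local gradients. For large populations and $T\le\mathrm{poly}(d)$, the optimal cost per client is $\Theta(TQ)$, where
$$Q=\alpha^2 d\,\frac{\sigma^2}{\eta^2}\Big(1+\frac{\sigma^2}{\eta^2}\Big).$$
This holds for privacy cost, and for bits when $Q\ge1$ (Theorems 1 and 2). At the error floor $\eta\asymp\sqrt\alpha\,\sigma$, we have $Q\asymp d$.
- The bit lower bound loses only a factor $\log M$ when the adversary picks its victims solely from who is asked to speak and for how long. If it must pick them beforehand, the factor $T$ disappears (Proposition 1).
- With smooth local losses, the cost per step drops from $Q$ to $\alpha\sqrt Q$, up to logarithms (Theorem 3).

The lower bound hides a chain of directions, as in Carmon et al. [18]. Each client has a weakly biased sign vector pointing to the next direction, a device also used for oracle lower bounds in [19]. Because our clients see their whole functions, we conceal the chain among decoys, in the spirit of hide-and-seek arguments [20, 21] and of path embeddings in communication complexity [22]. The adversary erases one direction at a time, using an online version of the coupling attack in [15].

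A multi-scale counter lets the chain be much longer than the dimension. Low-dimensional *query* lower bounds appear in [23, 24]; we do not use them.

## 2 Problem Setup

Client $m\in[M]$ knows a differentiable function $F_m:\mathbb R^d\to\mathbb R$. The PS seeks a stationary point of
$$F(w)=\frac1M\sum_{m=1}^M F_m(w).$$
A protocol runs for an arbitrary finite number of rounds. In each round the PS sends requests to clients of its choice, and they return replies from finite sets. Requests may be arbitrarily long. Clients communicate only through the PS, which finally outputs $\hat w$. All parties may randomize and have unlimited memory and computation.

A client's *history* is its sequence of requests and replies. Its behavior is given by the law of its next reply as a function of $F_m$, its history and the current request.

1) *Communication and privacy.* Each request announces a cost. Under **bit cost**, it fixes the length of the reply, and the cost is that length. Under **privacy cost**, it fixes an $\epsilon$ such that any change of $F_m$ changes each reply probability by a factor of at most $e^\epsilon$. The cost is then $\min\{\epsilon,\epsilon^2\}$, so our lower bounds apply to both $\sum\epsilon$ and $\sum\epsilon^2$.

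The *budget* of a protocol is the largest sum of costs that it can address to one client. Its *total cost* is the largest sum over all clients.

2) *Mobile Byzantine attacks.* In every round, an adversary picks at most $\tau=\alpha M$ clients and supplies their replies. It knows the instance and sees all messages, but not future coins. We distinguish three adversaries by when the set is picked:

- a **static** adversary picks it before the round's requests are chosen;
- an **adaptive** adversary picks it after seeing the costs of these requests;
- a **rushing** adversary picks it after seeing the replies.

The first two correspond to the adversaries of [1], and the third to that of [15]. Our attacks only replace replies and withhold requests. They never alter a client's data or memory.

3) *Accuracy.* A protocol is $\eta$-*accurate* against a class of adversaries if $\|\nabla F(\hat w)\|\le\eta$ with probability at least $2/3$. This must hold for every adversary in the class and every instance satisfying Assumptions 1–3 below.

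Norms are Euclidean and logarithms are natural. The letters $C$ and $c$ denote large and small absolute constants, which may change between occurrences.

## 3 Algorithms

The algorithm tracks the gradient with one subroutine. The clients hold vectors $g_m$, and the PS knows a center $z$ within distance $D$ of their mean. The subroutine halves this distance. It combines randomized one-bit projections, similar to those in [25], with estimation from the empirical characteristic function, as in [26].

> **Refine**$(\{g_m\},z,D,q)$
>
> 1. Set $k=\lceil q\rceil$, $\lambda=\frac18\sqrt{q/k}$, $s=D/(200\alpha)$ and $R=s\sqrt q/8$.
> 2. The PS sends client $m$ the center $z$ and fresh independent vectors $a_{m1},\dots,a_{mk}\sim N(0,I_d)$.
> 3. The client sets $h_m=(g_m-z)/\max\{R,\|g_m-z\|\}$. It returns independent signs $y_{mi}$ with means $\lambda e^{\|h_m\|^2/2}\sin\langle a_{mi},h_m\rangle$.
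> 4. The PS forms $Y_m=k^{-1/2}\sum_i y_{mi}a_{mi}$ and $Z(v)=\frac{\sqrt e\,s}{M}\sum_m\sin\langle v,Y_m\rangle$.
> 5. It returns $z+\arg\min_\mu\max_{\|v\|=1}|\langle\mu,v\rangle-Z(v)|$.

Unless stated otherwise, we take
$$q=q_D:=C\alpha^2(1+\sigma^2/D^2)(1+d\sigma^2/D^2).$$

> **Algorithm 1**
>
> 1. Set $w=z=0$ and $D=\sqrt{2L\Delta}$.
> 2. While $D>\eta/8$, set $z\leftarrow\text{Refine}(\{\nabla F_m(0)\},z,D)$ and halve $D$.
> 3. Repeat at most $\lceil12T\rceil+1$ times:
>    - If $\|z\|\le7\eta/8$, output $w$ and stop.
>    - Set $w\leftarrow w-\frac{\eta}{8L}\frac z{\|z\|}$, and then $z\leftarrow\text{Refine}(\{\nabla F_m(w)\},z,\eta/4)$.
> 4. Output $w$.

Clients keep no state between rounds.

## 4 Main Results

**Assumption 1 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 3 (Bounded heterogeneity).** For all $w$ and all unit vectors $v$,
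$$\frac1M\sum_m\langle v,\nabla F_m(w)-\nabla F(w)\rangle^2\le\sigma^2.$$

The adversary can conceal a shift of size $\sigma/\sqrt\alpha$ in $\tau$ of the gradients. This gives the usual error floor of order $\sqrt\alpha\,\sigma$ [7]. Throughout, we assume
$$\alpha\le c,\qquad C\sqrt\alpha\,\sigma\le\eta\le\sqrt d\,\sigma,\qquad T=L\Delta/\eta^2\ge2 .$$

### 4.1 Upper bounds

**Lemma 1.** Let the $g_m$ have mean $\bar g$ and covariance at most $4\sigma^2I$. Suppose that $\|z-\bar g\|\le D$, $D\ge C\sqrt\alpha\,\sigma$ and $M\ge32d/\alpha^2$. Suppose also that either

- (a) $q=q_D$, or
- (b) $1\le q\le q_D$ and $R\ge\max_m\|g_m-z\|$.

Then, with probability at least $1-e^{-\alpha^2M/2}$, Refine returns a point within $D/2$ of $\bar g$, however up to $3\alpha M$ replies are replaced. Each reply has bit cost $\lceil q\rceil$ and privacy cost at most $2q$.

**Theorem 1.** If $M\ge C(d+\log T)/\alpha^2$, Algorithm 1 is $\eta$-accurate against rushing adversaries. Its bit budget is $O(T(1+Q))$ and its privacy budget is $O(TQ)$.

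**Proposition 1.** If $M\ge CT(d+\log T)/\alpha^3$, a sampled version of Algorithm 1 is $\eta$-accurate against static adversaries. Its bit budget is $O(1+Q)$ and its privacy budget is $O(Q)$.

### 4.2 Lower bound

**Theorem 2.** Let $J\ge1$ be an integer, and suppose that
$$T\ge C^J,\qquad M\ge \frac{CdT}{\alpha^2},\qquad d\ge CJ\,T^{1/J}\Big(\log M+\frac{\eta^2}{\sigma^2}\Big).\tag{1}$$

(i) Under either cost, every protocol that is $\eta$-accurate against rushing adversaries has budget at least $C^{-J}TQ$.

(ii) Its total cost is at least $C^{-J}MT\alpha^2d\sigma^2/\eta^2$.

(iii) If $Q\ge C\log^2M$, every protocol that is $\eta$-accurate against adaptive adversaries has bit budget at least $C^{-J}TQ/\log M$.

**Corollary 1.** Fix $\alpha$, the ratio $\eta/\sigma$, and an exponent $p$. Let $d$ and $T$ be sufficiently large, with $CdT/\alpha^2\le M\le d^p$. Against rushing adversaries and under either cost, the optimal budget is $\Theta(dT)$ and the optimal total cost is $\Theta(MdT)$.

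This follows from Theorems 1 and 2 with $J=\lceil2p\rceil$.

**Remark 1.**

(1) In the range (1) with $J$ fixed, the best accuracy for a privacy budget $\kappa$ is of order
$$\sqrt\alpha\,\sigma+\Big(\frac{\alpha^2d\sigma^2L\Delta}{\kappa}\Big)^{1/4}+\Big(\frac{\alpha^2d\sigma^4L\Delta}{\kappa}\Big)^{1/6}.$$
The same holds for a bit budget when $Q\ge1$. No term decreases with $M$.

(2) Taking $J=\lceil\log T/\log\log T\rceil$ gives the lower bound $T^{1-o(1)}Q$ already for $d\ge C\log^2T\,(\log M+\eta^2/\sigma^2)$.

(3) The lower bound concerns large populations, and privacy is accounted round by round. The upper bounds need $\alpha$ below an absolute constant. We do not claim that step 5 of Refine runs in polynomial time.

### 4.3 Smooth local losses

As in [1], Assumption 2 constrains only the global objective. If each local loss is smooth, gradient differences become cheaper to send than gradients. The cost still grows linearly in $T$.

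**Theorem 3.** Restrict to instances in which every $\nabla F_m$ is $L$-Lipschitz, and consider rushing adversaries and either cost.

(i) If (1) holds and $T\ge C^J\sqrt Q/\alpha$, every $\eta$-accurate protocol has budget at least $C^{-J}T\alpha\sqrt Q$.

(ii) If $\eta\ge C\sqrt\alpha\,\sigma\log T$ and $M\ge C(d+\log T)/\alpha^2$, there is an $\eta$-accurate protocol with budget $O\big((Q+T+T\alpha\sqrt Q)\log^5T\big)$.

## Appendix A. Comparisons with [1]

| | $\beta$-StoSign [1] | This paper |
|---|---|---|
| Gradients | Coordinates bounded by $B$; mini-batch noise allowed | Bounded covariance across clients; exact local gradients |
| Participation | Random, with probability $p$ | Chosen by the PS |
| Byzantine residual | $O(d(B+\beta)\alpha/p)$ in $\ell_1$ | $O(\sqrt\alpha\,\sigma)$ in $\ell_2$ |
| Cost per step | $d$ bits; $\epsilon=d\log(1+2B/\beta)$ | $O(1+Q)$ bits; privacy cost $O(Q)$ |
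| Aggregation | Majority vote | Minimum-distance estimator |
| Cost lower bound | None | All protocols |

## Appendix B. Proofs

### B.1 Algorithm 1

**Proof of Lemma 1.** The conditions on $\alpha$ and $D$ give $q_D\le Cd(\alpha+\alpha\sigma^2/D^2)^2\le d$. We first consider uncorrupted replies.

*Bias.* Fix a unit vector $v$. Put $x=\langle h_m,v\rangle$ and $\omega=\lambda\sinh(x/\sqrt k)$. For a standard Gaussian vector $a$,
$$\mathbb E[\sin\langle a,h\rangle\sin\langle a,t\rangle]=e^{-(\|h\|^2+\|t\|^2)/2}\sinh\langle h,t\rangle.$$
Multiplying characteristic functions gives $\sqrt e\,\mathbb E\sin\langle v,Y_m\rangle=\operatorname{Im}(1+\mathrm i\omega)^k$.

We have $|\omega|\le2\lambda|x|/\sqrt k$, so $k\omega^2\le1/16$. Taylor's theorem yields
$$|\operatorname{Im}(1+\mathrm i\omega)^k-k\omega|\le k^2\omega^2,\qquad |k\omega-\lambda\sqrt k\,x|\le\lambda x^2/\sqrt k.$$
Since $R=s\lambda\sqrt k$,
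$$\big|\sqrt e\,s\,\mathbb E\sin\langle v,Y_m\rangle-Rx\big|\le(Rx)^2(4/s+1/R).$$

Let $\nu^2=4\sigma^2+D^2$ and $G^2=4d\sigma^2+D^2$. The average of $(Rx)^2$ over the clients is at most $\nu^2$. At most a fraction $G^2/R^2$ of the vectors are clipped. By Cauchy–Schwarz, clipping moves the mean by at most $\nu G/R$.

Hence $|\mathbb EZ(v)-\langle\bar g-z,v\rangle|$ is at most $4\nu^2/s+2\nu G/R$ in case (a), and at most $12\nu^2/s$ in case (b). Both are at most $D/8$.

*Fluctuation.* We have $\mathbb E[y_{mi}a_{mi}]=\lambda h_m$, so $\mathbb E\|Y_m\|^2\le d+k\lambda^2\le2d$. Symmetrization and the contraction principle give
$$\mathbb E\sup_v|Z(v)-\mathbb EZ(v)|\le4\sqrt e\,s\sqrt{2d/M}\le\sqrt e\,s\alpha.$$
By McDiarmid's inequality, the supremum is at most $2\sqrt e\,s\alpha$ with the stated probability.

*Corruption.* Replacing $3\alpha M$ replies moves $Z$ by at most $6\sqrt e\,s\alpha$. Thus $|Z(v)-\langle\bar g-z,v\rangle|\le D/4$ for all unit $v$. The minimizer in step 5 is therefore within $D/2$ of $\bar g-z$.

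*Privacy.* Each sign has mean in $[-2\lambda,2\lambda]$. The reply is thus private with $\epsilon=8\lambda k=\sqrt{qk}$, and $\min\{\epsilon,\epsilon^2\}\le2q$. ∎

**Proof of Theorem 1.** There are $O(T)$ calls to Refine. Each has $D\ge\eta/8$, and hence $q_D=O(Q)$. Initially $\|\nabla F(0)\|\le\sqrt{2L\Delta}$, and each step changes $\nabla F$ by at most $\eta/8$.

By Lemma 1 and a union bound, with probability at least $2/3$ we have $\|z-\nabla F(w)\|\le\eta/8$ at every stopping test. A point that passes the test is then $\eta$-stationary. Each step decreases $F$ by at least
$$\frac\eta{8L}\cdot\frac{3\eta}4-\frac{\eta^2}{128L}\ge\frac{\eta^2}{12L},$$
so the test is passed within $12T$ steps. ∎

**Proof of Proposition 1.** In each call, draw $N=\lceil C(d+\log T)/\alpha^2\rceil$ clients independently and uniformly. If a client has been drawn before, do not ask it, and fill in an arbitrary reply. Thus no client replies twice.

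There are at most $\alpha M$ draws overall. Given the past, each draw is a repeat or is corrupted with probability at most $2\alpha$. By Azuma's inequality, a call has at most $3\alpha N$ such draws, except with probability $e^{-\alpha^2N/2}$.

The replies that the sampled clients would give are independent, and $\mathbb EZ(v)$ is unchanged. The proofs of Lemma 1 and Theorem 1 now apply with $N$ in place of $M$. ∎

**Proof of Theorem 3(ii).** We keep the steps and the stopping test of Algorithm 1, but estimate gradients by nested differences, as in [27]. Let $\ell=\lceil\log_2(12T)\rceil+3$ and $\eta'=\eta/(8\ell)$.

First compute an estimate $z_0$ of $\nabla F(w_0)$ to accuracy $\eta'$ by repeated halving. This costs $O(\ell(1+Q\ell^4))$.

For $i\ge1$, let $2^j$ be the largest power of two dividing $i$, and let $i'=i-2^j$. The vectors $g_m=\nabla F_m(w_i)-\nabla F_m(w_{i'})$ have covariance at most $4\sigma^2I$ and norm at most $D_0=2^j\eta/8$. Estimate their mean to accuracy $\eta'$ with $O(\ell)$ calls, starting from center $0$ and radius $D_0$. Add the result to $z_{i'}$ to obtain $z_i$. Each $z_i$ sums at most $\ell$ estimates, so its error is at most $\eta/8$.

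While the calls succeed, $\|g_m-z\|\le3D_0$. Lemma 1 therefore allows
$$q=\min\{q_D,\;1+C\alpha^2D_0^2/D^2\}.$$
There are $O(T/2^j)$ indices $i$ with a given $j$, so the differences cost at most
$$C\ell\sum_{j\ge0}\frac T{2^j}\Big(1+\min\{Q\ell^4,\alpha^24^j\ell^2\}\Big)\le CT\ell\,(1+\alpha\sqrt Q\,\ell^3).$$
Accuracy follows as in Theorem 1. ∎

### B.2 The hard instance

Fix a base $b\ge2$ and let $K=b^J-1$. The vector $w$ contains a block $x_0\in\mathbb R^{d_0}$ with $d_0=\lceil d/2\rceil$. It also contains blocks $x_{j,i}\in\mathbb R^{d_1}$, for levels $1\le j\le J$ and $1\le i<b$. Any remaining coordinates enter only through $\|w\|^2/2$.

Let $\Lambda\ge2$ be an absolute constant, fixed in Lemma 4. The constants in Lemmas 2 and 3 do not depend on it. Set
$$V_j=\Lambda^{2j+2}b^j,\qquad A_0=\Lambda,\qquad A_j=\Lambda\sqrt{V_{j-1}}\quad(j\ge1).$$
Then $V_0=A_0^2$, and $V_j=bA_j^2$ for $j\ge1$.

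**Wells and detectors.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(s)=2(\min\{s,2-s\})_+$. For a unit vector $u$, put
$$\chi_u(x)=\langle u,x\rangle-\tfrac34\|x\|,\qquad W_A(u;x)=16A^2\varphi\Big(\frac{\chi_u(x)}A\Big),\qquad I_A(u;x)=\psi\Big(\frac{16\chi_u(x)}A\Big).$$
The *well* $W_A$ and the *detector* $I_A$ vanish outside the cone $\{\chi_u>0\}$.

We have $\chi_u(x)\le\|x\|/4$ and $\|\nabla^2\chi_u(x)\|\le1/\|x\|$. It follows that both functions have Lipschitz gradients. For $l=0,1,2$, their $l$-th derivatives are bounded by $CA^{2-l}$ and $CA^{-l}$, respectively. Bounds on second derivatives are always meant almost everywhere.

**Lemma 2.** For all $x$,
$$\|x-\nabla W_A(u;x)\|\ge\|x\|-8\chi_u(x)_+.\tag{2}$$
If $\|x\|\le4A$ and $P\ge0$, then
$$\|x-\nabla W_A(u;x)-Pu\|\ge\tfrac14\max\{\|x\|,P\}.\tag{3}$$

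*Proof.* The case $x=0$ is clear. Let $r=\|x\|>0$ and $\mu=\frac A2\varphi'(\chi_u(x)/A)$, so that $0\le\mu\le\chi_u(x)_+$. Then
$$x-\nabla W_A-Pu=(r+24\mu)\frac xr-(32\mu+P)u.$$
With $P=0$, the triangle inequality gives (2).

If $\langle u,x/r\rangle\le15/16$, the squared norm is at least $1/16$ of the sum of the squared coefficients, which gives (3). Otherwise $r\le4A$ implies $\mu=\chi_u(x)>3r/16$. The second coefficient then exceeds the first by at least $r/2+P$. ∎

**The counter.** Level $j$ stores a digit, namely the index of its last block of large norm. Let $\vartheta_{j,i}=\frac\pi2\psi(\|x_{j,i}\|/A_j)$ and $\vartheta_{j,0}=\pi/2$. Define the gates
$$g_{j,i}=\sin^2\vartheta_{j,i}\prod_{i'>i}\cos^2\vartheta_{j,i'},\qquad 0\le i<b.$$
For each $j$, these sum to one.

Write $t\in\{0,\dots,K\}$ in base $b$, with digits $t_1,\dots,t_J$ starting from the least significant. For $t\ge1$, let $j(t)$ be the position of the lowest nonzero digit. Set $x_{[t]}=x_{j(t),t_{j(t)}}$ and $A_{[t]}=A_{j(t)}$, and
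$$G_t=\prod_{j=1}^Jg_{j,t_j},\qquad E_t=\prod_{j>j(t)}g_{j,t_j}.$$

A *key* is a vector $u\in\{\pm1\}^{d_0}$. Let $\hat u=u/\sqrt{d_0}$, and let $\tilde u$ consist of its first $d_1$ coordinates divided by $\sqrt{d_1}$. With $\bar x_0=(1-\psi(\|x_0\|/A_0))x_0$, define for $1\le t\le K$
$$\Psi_t(u)=E_t\,W_{A_{[t]}}(\tilde u;x_{[t]})+G_{t-1}\Big[W_{A_0}(\hat u;x_0)+I_{A_0}(\hat u;x_0)\tanh\langle\tilde u,x_{[t]}\rangle\Big],$$
$$\Phi_t(u)=G_t\,I_{A_{[t]}}(\tilde u;x_{[t]})\,\bar x_0 .$$
For $t=0$ there is no key, and we set $\Psi_0=0$ and $\Phi_0=G_0\bar x_0$.

Two keys are *separated* if $\langle\hat u,\hat u'\rangle<1/8$ and $\langle\tilde u,\tilde u'\rangle<1/8$. Their closed cones then meet only at the origin, because the sum of the two unit vectors has norm below $3/2$.

**Lemma 3.** Take any family of pairs $(t,u)$ with pairwise separated keys, possibly together with the term $t=0$. For every unit direction $v$, the sums over this family satisfy
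$$\sum|\Psi|\le CV_J,\qquad\sum|\partial_v\Psi|\le C\sqrt{V_J},\qquad\sum|\partial_v^2\Psi|\le CJ,$$
$$\sum\|\Phi\|\le2A_0,\qquad\sum\|\partial_v\Phi\|\le C,\qquad\sum\|\partial_v^2\Phi\|\le C.$$

*Proof.* Fix a level $j$, and let dots denote derivatives along $v$. Define unit vectors by $h^{(0)}=1$ and $h^{(i)}=(\cos\vartheta_i\,h^{(i-1)},\sin\vartheta_i)$. Then $g_{j,i}=h_i^2$, where $h=h^{(b-1)}$. Differentiating the recursion gives $\|\dot h^{(i)}\|\le\|\dot\vartheta\|$ and
$$\|\ddot h^{(i)}\|\le\cos\vartheta_i\|\ddot h^{(i-1)}\|+2\sin\vartheta_i|\dot\vartheta_i|\|\dot\vartheta\|+\dot\vartheta_i^2+|\ddot\vartheta_i|.$$
Unrolling and applying Cauchy–Schwarz, $\|\ddot h\|\le3\|\dot\vartheta\|^2+\|\ddot\vartheta\|_1$.

We have $|\dot\vartheta_i|\le C\|v_{j,i}\|/A_j$ and $|\ddot\vartheta_i|\le C\|v_{j,i}\|^2/A_j^2$. The $A_j$ grow geometrically, so for $l=1,2$,
$$\sum_i|\partial_v^lg_{j,i}|\le CA_j^{-l},\qquad\sum_t|\partial_v^lG_t|\le CA_1^{-l},\qquad|\partial_v^lE_t|\le CA_{j(t)+1}^{-l}.\tag{4}$$

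In each block, at most one key has a nonzero well or detector. The wells of level $j\ge1$ therefore contribute at most $CV_j$ to the values and $C\sqrt{V_j}$ to the first derivatives. To the second derivatives they contribute at most
$$C\sum_{i<b}\Big(\|v_{j,i}\|+\frac{A_j}{A_{j+1}}\Big)^2\le C.$$
At most one bracketed term of $\Psi$ is nonzero. It contributes $CV_0$, $C\sqrt{V_0}$ and $C$, respectively. Summing over levels proves the bounds on $\Psi$.

For $\Phi$, at most one key contributes for each $t$. Apply the product rule, using $\sum_tG_t=1$, (4), $\|\bar x_0\|\le2A_0$ and $\|\partial_v^l\bar x_0\|\le CA_0^{1-l}$. ∎

**Lemma 4.** Let $\Lambda$ be sufficiently large and let $u_1,\dots,u_{K+1}$ be pairwise separated. Suppose that $\|\zeta_t-\hat u_{t+1}\|\le1/20$ for $0\le t\le K$, and put
$$F^\circ(w)=\tfrac12\|w\|^2-\sum_{t=0}^K\big[\Psi_t(u_t)+\langle\zeta_t,\Phi_t(u_t)\rangle\big].$$
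If $\|\nabla F^\circ(w)\|\le1/10$, then $\chi_{\tilde u_K}(x_{[K]})>0$.

*Proof.* We first show, by downward induction on $j\ge1$, that no block of level $j$ has norm in $[A_j,2A_j]$.

By the induction hypothesis, all higher gates are locally constant with values in $\{0,1\}$. For a block $x$ of level $j$, exactly one $t$ with $x_{[t]}=x$ has $E_t=1$, and the others have $E_t=0$. Thus $\nabla_xF^\circ$ equals $x-\nabla W_{A_j}(\tilde u_t;x)$ plus two kinds of terms:

- Differentiating the level-$j$ gates contributes at most $CV_{j-1}/A_j=CA_j/\Lambda^2$, by (4).
- Differentiating $\tanh$ and the detectors contributes at most $C$.

If $\|x\|\in[A_j,2A_j]$, then (3) gives $\|\nabla_xF^\circ\|\ge A_j/4-CA_j/\Lambda^2-C>1$. This contradiction completes the induction.

Hence all gates are locally constant, and $G_t=1$ for exactly one $t$. If $t\ge1$, then $E_t=1$ and $\|x_{[t]}\|>2A_{[t]}$. Now (2) gives
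$$8\chi_{\tilde u_t}(x_{[t]})\ge2A_{[t]}-C>A_{[t]}.$$
This proves the lemma if $t=K$. It also shows that $\Phi_t(u_t)=\bar x_0$ near $w$, which holds for $t=0$ as well.

Suppose that $t<K$, and write $u=u_{t+1}$. Up to an error of norm $C/\Lambda\le1/20$,
$$\nabla_{x_0}F^\circ=x_0-\nabla W_{A_0}(\hat u;x_0)-\nabla_{x_0}\langle\zeta_t,\bar x_0\rangle.$$
If $\|x_0\|\le A_0$, the last gradient is $\zeta_t$. Then (3) with $P=1$ gives $\|\nabla_{x_0}F^\circ\|\ge\frac14-\frac1{20}-\frac1{20}>\frac1{10}$. If $A_0\le\|x_0\|\le2A_0$, the norm is at least $A_0/4-C>1$. So $\|x_0\|>2A_0$, and (2) gives $I_{A_0}(\hat u;x_0)=1$ as before.

Finally, consider $x=x_{[t+1]}$. Its index exceeds the digit stored at its level, so $\|x\|<A_{[t+1]}$. The higher digits of $t$ and $t+1$ agree, so $E_{t+1}=1$. Hence
$$\nabla_xF^\circ=x-\nabla W_{A_{[t+1]}}(\tilde u;x)-\operatorname{sech}^2(\langle\tilde u,x\rangle)\,\tilde u.$$
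By (3), its norm is at least $\frac14\max\{\|x\|,\operatorname{sech}^2\|x\|\}\ge\frac18$. This is a contradiction. ∎

**Parameters.** Let $\bar\sigma=c\sigma/\eta$. The first $M'=\theta M$ clients are called *informed*. We take $M'=\lceil M/(1+\bar\sigma^2)\rceil$, except for Theorem 2(ii), where $M'=M$. Set
$$B=\bar\sigma\sqrt{d_0/\theta},\qquad\rho=\frac1{\theta B}.$$
Our hypotheses give $4/d\le\bar\sigma^2\le1/\alpha$. Therefore $B\ge1$ and $\rho^2d_0\le1+\bar\sigma^{-2}\le d_0$. Moreover, $\alpha^2B^2\asymp Q$ for the first choice of $M'$, and $\alpha^2B^2\asymp\alpha^2d\sigma^2/\eta^2$ for the second.

Let $T'=T$ for Theorem 2 and $T'=T/B$ for Theorem 3(i). For a large absolute constant $C_1$, set
$$b=\lfloor T'^{1/J}/C_1\rfloor,\qquad\delta=\frac1{20MK},\qquad n=\lceil M^2\delta^{-6}e^{2\rho^2d_0}\rceil,\qquad d_1=\lceil C\log(MKn)\rceil.$$
Then $b\ge2$, $K\ge C^{-J}T'$ and $V_J\le T$. Also $d_1=O(\log M+\eta^2/\sigma^2)$. By (1), $d_1\le d_0$ and all blocks fit in $\mathbb R^d$.

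**The random instance.** Draw independent uniform keys $u_1,\dots,u_{K+1}$. Given the keys, draw *hints* $\xi_{m,t}\in\{\pm1\}^{d_0}$ for $m\in[M]$ and $0\le t\le K$. All their coordinates are independent, and $\xi_{m,t}$ has mean $\rho u_{t+1}$.

The *true entries* of client $m$ are $e_{m,0}=\xi_{m,0}$ and $e_{m,t}=(u_t,\xi_{m,t})$. Its list $\mathcal L_{m,0}$ contains only $e_{m,0}$. For $t\ge1$, its list $\mathcal L_{m,t}$ has $n$ entries. A uniformly random position holds $e_{m,t}$, and the other positions hold independent uniform *decoys* from $\{\pm1\}^{2d_0}$. Define
$$F_m(w)=\tfrac12\|w\|^2-\sum_{t=0}^K\ \sum_{(u,\xi)\in\mathcal L_{m,t}}\Big[\Psi_t(u)+\mathbf 1\{m\le M'\}\frac B{\sqrt{d_0}}\langle\xi,\Phi_t(u)\rangle\Big].$$

**Lemma 5.** With probability at least $0.95$, the following hold.

- $F$ is $CJ$-smooth, and each $F_m$ is $CJB$-smooth.
- $F(0)-\inf F\le CV_J$.
- Assumption 3 holds with $C\bar\sigma$ in place of $\sigma$.
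- $\|\nabla F(w)\|\le1/20$ implies $\chi_{\tilde u_K}(x_{[K]})>0$.

*Proof.* By Hoeffding's inequality, two independent keys fail to be separated with probability at most $2e^{-d_1/128}$. So all true and decoy keys are pairwise separated with probability at least $0.99$.

Let $\zeta_{m,t}=\mathbf 1\{m\le M'\}B\xi_{m,t}/\sqrt{d_0}$, and let $\zeta_t$ be its average over $m\in[M]$. Given the keys, $\zeta_t$ has mean $\hat u_{t+1}$, and
$$\mathbb E\|\zeta_t-\hat u_{t+1}\|^2\le\theta B^2/M\le1/(CT).$$
So $\|\zeta_t-\hat u_{t+1}\|\le1/20$ for all $t$, with probability at least $0.99$.

An $M'\times d_0$ matrix with independent centered entries bounded by 2 has norm at most $C(\sqrt{M'}+\sqrt{d_0}+x)$ with probability at least $1-2e^{-x^2}$ [30, Theorem 4.4.5]. Here $M'\ge d_0+\log K$. Hence, with probability at least $0.99$, for all $t$ and all unit $v$,
$$\frac1M\sum_m\langle\zeta_{m,t}-\hat u_{t+1},v\rangle^2\le C\frac{\theta B^2}{d_0}+2\,\frac{1-\theta}\theta\le C\bar\sigma^2.\tag{5}$$

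Assume these three events. Lemma 3 gives the smoothness of each $F_m$. Write $F_m=F_m^\circ+N_m$, where $N_m$ collects the decoys. The average of the $F_m^\circ$ is the function $F^\circ$ of Lemma 4. By Lemma 3, it is $CJ$-smooth and within $CV_J$ of $\|w\|^2/2$. By (5) and Minkowski's inequality, the standard deviation of $\partial_vF_m^\circ$ over $m$ is at most
$$C\bar\sigma\sum_t\|\partial_v\Phi_t(u_t)\|\le C\bar\sigma.$$

Now apply Lemma 3 to the decoys of all clients together:
$$\sum_m|N_m|\le C(V_J+BA_0),\quad\sum_m|\partial_vN_m|\le C(\sqrt{V_J}+B),\quad\sum_m|\partial_v^2N_m|\le C(J+B).$$
By (1), $(V_J+B^2)/M\le c\min\{1,\bar\sigma^2\}$. The decoys therefore change $\nabla F$ by at most $1/20$ and add at most $\bar\sigma$ to the standard deviation. They preserve the other bounds up to constants. Lemma 4 gives the last claim. ∎

Let $L_0=CJ$ for Theorem 2 and $L_0=CJB$ for Theorem 3(i). The protocol receives the rescaled functions
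$$w\mapsto\frac{400\eta^2L_0}L\,F_m\Big(\frac{Lw}{20\eta L_0}\Big).$$
This multiplies gradients by $20\eta$. On the event of Lemma 5, the required assumptions hold once $c$ is small and $C_1$ is large. We continue to describe the output in the unscaled coordinates.

### B.3 Erasing one hint

We use three facts. In the first two, $u$ is uniform on $\{\pm1\}^{d_0}$, and given $u$, the vector $\xi$ has independent sign coordinates and mean $\rho u$.

- **Strong data processing** [28]. If $u\to\xi\to\pi$ is a Markov chain, then $I(u;\pi)\le\rho^2I(\xi;\pi)$.
- **Hypercontractivity** [29]. For every $f$ and every $\beta>0$, $\|\mathbb E[f(\xi)\mid u]\|_{1+\beta}\le\|f\|_{1+\rho^2\beta}$.
- **Cost bounds information.** Suppose that for each value of a variable $X$, a client's reply laws are mixtures of those prescribed by the protocol. Suppose also that the requests depend on $X$ only through earlier replies. Then its history satisfies
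$$I(X;\pi)\le\mathbb E\,\mathrm{cost}(\pi).\tag{6}$$

The third fact follows from the chain rule. A $k$-bit reply has entropy at most $k$. Two laws within a factor $e^\epsilon$ have relative entropy at most $\min\{\epsilon,\epsilon^2\}$.

In this subsection there is one uniform key $u$, and the informed clients hold conditionally independent hints $\xi_m$. Nothing else available to the protocol depends on the key or the hints. We place no cap on the number of corruptions.

Fix an informed client and drop its index. The *weight* $p(\pi\mid\xi)$ of a history is the product of its reply probabilities. Put
$$p_u(\pi)=\mathbb E[p(\pi\mid\xi)\mid u],\qquad\bar p(\pi)=\mathbb E\,p(\pi\mid\xi).$$
Given a nondecreasing function $a\ge0$, let $S(\emptyset)=1$. For nonempty $\pi$, let
$$S(\pi)=\min\Big\{\big(1-a(\mathrm{cost}(\pi))\big)_+,\ \min_{\pi'\preceq\pi}\frac{\bar p(\pi')}{p_u(\pi')}\Big\},$$
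where $\pi'$ ranges over prefixes and a ratio with zero denominator is infinite. Set $D(\pi)=\bar p(\pi)-S(\pi)p_u(\pi)$, which is nonnegative.

**The attack.** The adversary draws an independent uniform $U\in[0,1]$ for each informed client. It *seizes* the client in the first round in which $S<U$, where the history includes the reply just produced. It replaces that reply and withholds all later requests from the client.

From the round of seizure on, let $\pi$ be the history seen by the PS. The adversary answers a request $\mathsf r$ by $y$ with probability proportional to $D(\pi\mathsf ry)$.

In the *solo experiment* for $m$, client $m$ is never seized and the others are attacked as above. This experiment agrees with the attacked execution up to and including the reply that $m$ produces in its round of seizure.

**Lemma 6.**

(a) Given $u$, the view of the PS has the law it would have with independent uniform hints and no attack. In the solo experiment for $m$, the chain $u\to\xi_m\to\pi_m$ is Markov.

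(b) Suppose that $a=0$ and that the informed clients' costs always sum to at most $M'h$. Then the expected number of seizures is at most $4\rho M'\sqrt h$.

(c) Consider bit costs of at most $M^2$ per client. Let $\ell\ge1$ and $a(x)=3\rho\sqrt{\ell(x+\ell)}$. If $h\ge\ell$, then (b) holds with the bound $9\rho M'\sqrt{\ell h}$. In each solo experiment, except with probability $M^2e^{-\ell}$, the first term attains the minimum defining $S$ in every round.

*Proof.* (a) Condition on $u$. The weight of delivering $\pi$ without a seizure is $S(\pi)p_u(\pi)$. We show by induction that the weight of delivering it with a seizure is $D(\pi)$.

Suppose this holds for $\pi$, so that its total weight is $\bar p(\pi)$. After a request $\mathsf r$, the weight of having been seized by the end of the round is
$$\bar p(\pi)-\sum_yS(\pi\mathsf ry)p_u(\pi\mathsf ry)=\sum_yD(\pi\mathsf ry).$$
The adversary divides this weight among the replies exactly as required.

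Each attacked client thus presents the weights $\bar p$, whatever $u$ is. Given $u$, different clients and their attacks use independent randomness. This proves the first claim. It also shows that in the solo experiment the rest of the system acts on $m$ as a strategy independent of $(u,\xi_m)$, which proves the second.

(b) In the solo experiment, condition on $u$, and let $X_i=\bar p(\pi_i)/p_u(\pi_i)$ after $i$ rounds. This is a nonnegative supermartingale with $X_0=1$. Therefore $(1-\sqrt{X_i})_+$ is a submartingale. Write $X$ for the final value. Doob's $L^2$ inequality gives
$$\Pr(\text{seized})=\mathbb E[1-\min_iX_i]\le2\,\mathbb E\max_i(1-\sqrt{X_i})_+\le4\sqrt{2-2\mathbb E\sqrt X}\le4\sqrt{-\mathbb E\log X}.$$
Average over $u$, and apply strong data processing and (6). The probability of seizure is at most
$$4\sqrt{I(u;\pi_m)}\le4\rho\sqrt{\mathbb E\,\mathrm{cost}(\pi_m)}.$$
By (a), the last expectation is the same as in the execution with independent uniform hints and no attack. Sum over $m$ and use Cauchy–Schwarz.

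(c) The first term in $S$ adds at most $\mathbb E\,a(\mathrm{cost}(\pi_m))$ to the probability of seizure. By concavity, these additions sum to at most $M'a(h)$. This gives the first claim.

For the second, fix an integer $1\le x\le M^2$ with $a(x)<1$. Cut the history just before its cost would exceed $x$. Put
$$\beta=\frac1\rho\sqrt{\frac{\ell}{2(x+\ell)}}.$$
Then $a(x)\beta\ge2\ell$, and so $\beta\ge1$. The function $p(\pi\mid\cdot)/\bar p(\pi)$ has mean 1 and is at most $1/\bar p(\pi)$. Hypercontractivity gives
$$\mathbb E_u\big(p_u(\pi)/\bar p(\pi)\big)^{1+\beta}\le\bar p(\pi)^{-2\rho^2\beta^2}=\bar p(\pi)^{-\ell/(x+\ell)}.$$

Consider the reference law, in which $\pi$ has weights $\bar p$ and is independent of $u$. For fixed coins of the rest of the system there are at most $2^x$ histories, so $\mathbb E[1/\bar p(\pi)]\le2^x$. By Jensen's inequality, the last display has expectation at most $e^\ell$.

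Under the reference law, $p_u/\bar p$ is a martingale and is the density of the true law. Stop it when it first exceeds $e^{a(x)}$. The true probability that this happens is at most $e^{\ell-a(x)\beta}\le e^{-\ell}$.

Take a union bound over $x$. Outside the exceptional event, every prefix of cost $x$ satisfies $\bar p/p_u\ge(1-a(x))_+$. This inequality is automatic when $x=0$ or $a(x)\ge1$. The claim follows because $a$ is nondecreasing. ∎

### B.4 Moving the attack along the chain

Fix a client and drop its index. Let $P_t(\pi\mid e_0,\dots,e_t)$ be the expected weight of $\pi$ under the following law on its lists. Lists $0,\dots,t$ are generated with the given true entries, and all later lists are completely uniform. Thus $P_{t-1}$ is the average of $P_t$ over a uniform $e_t$. Given all keys and hints, the real clients are independent and have weights $P_K$.

**The ideal execution** has stages $t=0,\dots,K-1$. In stage $t$, a client whose own full history is $\pi$ answers $\mathsf r$ by $y$ with probability $P_t(\pi\mathsf ry)/P_t(\pi)$. If the denominator is zero, it uses the protocol's reply law for some fixed function.

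In stage $t$ the adversary runs the attack of B.3 with key $u_{t+1}$, hints $\xi_{m,t}$ and fresh variables $U$. It applies the attack to the histories within that stage.

The stage is *completed* in the first round in which the number of seizures would exceed $\tau$. In that round the adversary makes no new seizure. Afterwards it releases every client and begins the next stage. Hence it never corrupts more than $\tau$ clients in a round. If the protocol halts, the remaining stages are empty.

At the start of stage $t$, the *past* consists of the execution so far, the keys $u_1,\dots,u_t$, and the hints with index below $t$. All later keys and hints are independent of the past. So Lemma 6 applies conditionally on it.

**The real execution** uses the same adversary against the real clients. The adversary still computes with the ideal reply laws, and makes an arbitrary legal move if its rule is undefined. We observe both executions until the protocol halts or stage $K-1$ is completed.

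**Lemma 7.** Suppose that each client's cost is at most $M^2$. Let $\mathcal A$ be an event determined by the keys, the hints, the observed messages, and the coins of the PS and the adversary. Then
$$\Pr_{\rm real}(\mathcal A)\ge\Pr_{\rm ideal}(\mathcal A)-1/10.$$

*Proof.* Let $\pi_m^t$ be the history of client $m$ at the start of stage $t$, and let $\pi_m^K$ be its final observed history. For $1\le t\le K$, define
$$\lambda_{m,t}=\frac{P_t(\pi_m^t\mid e_{m,\le t})}{P_{t-1}(\pi_m^t\mid e_{m,<t})}.$$
Suppose that all $\lambda_{m,t}\ge1-\delta$. Then no zero denominator occurs, and the ideal weight of client $m$ is $\prod_{t<K}P_t(\pi_m^{t+1})/P_t(\pi_m^t)$. Its real weight is $P_K(\pi_m^K)$. The ratio of real to ideal probability therefore telescopes to
$$\prod_{m,t}\lambda_{m,t}\ge1-MK\delta=19/20.$$

Fix $m$ and $t$, and let $H$ be the event that $\lambda_{m,s}\ge1-\delta$ for all $s<t$. By a union bound over the $MK$ pairs, it suffices to prove
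$$\Pr_{\rm ideal}(H,\ \lambda_{m,t}<1-\delta)\le\delta.\tag{7}$$

Consider the following experiment $\mathcal E$. Run the ideal execution until stage $t-1$ begins. Then run that stage as the solo experiment for $m$, without a cap, until the protocol halts. Let $\pi_i$ be the full history of $m$ after $i\ge0$ rounds of this stage. Under the natural coupling, $\pi_m^t$ is one of the $\pi_i$, because a seized client receives no further requests during the stage.

On $H$, define
$$f_i(e)=\frac{P_t(\pi_i\mid e_{m,<t},e)}{P_{t-1}(\pi_i\mid e_{m,<t})},$$
and let $f$ be the final $f_i$. For each $i$, this is a probability density with respect to the uniform measure $\mu$ on entries. For each $e$, it is a martingale in $i$. Let
$$\mathcal D=\{e:\min_if_i(e)<1-\delta\}$$
on $H$, and let $\mathcal D=\emptyset$ otherwise. The event in (7) implies $e_{m,t}\in\mathcal D$.

*Step 1: $f$ is close to uniform.* Write $\operatorname{Ent}f=\int f\log f\,d\mu$. Modify $\mathcal E$ so that client $m$ uses the weights $P_{t-1}$ from the very beginning. We can realize this by giving it actual lists, with list $t$ uniform and independent of everything else.

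By (6), conditionally on $e_{m,<t}$, the expected relative entropy of the posterior of that list from uniform is at most $M^2$. The density $f$ is the average of the $n$ one-entry marginals of this posterior. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence $\mathbb E\operatorname{Ent}f\le M^2/n$ in the modified experiment.

On $H$, the density of $\mathcal E$ with respect to the modified experiment is $1/\prod_{s<t}\lambda_{m,s}\le2$. So in $\mathcal E$,
$$\mathbb E[\mathbf 1_H\operatorname{Ent}f]\le2M^2/n.$$

*Step 2: $\mathcal D$ is small.* Apply Doob's maximal inequality to $(1-f_i(e))_+$, and then Pinsker's inequality:
$$\mathbb E\,\mu(\mathcal D)\le\frac1\delta\,\mathbb E\Big[\mathbf 1_H\int(1-f)_+\,d\mu\Big]\le\frac M{\delta\sqrt n}.$$

*Step 3: the true entry avoids $\mathcal D$.* The set $\mathcal D$ is determined by the past at the start of stage $t-1$, the hint $\xi=\xi_{m,t-1}$, and the history of $m$ in $\mathcal E$. Condition on these.

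By Lemma 6(a), whose Markov property also holds for an uninformed client, $u_t$ has density $u\mapsto\prod_l(1+\rho\,\xi_lu_l)$ with respect to the uniform law. The hint $\xi_{m,t}$ is independent and uniform. The density of $e_{m,t}$ thus has squared $L^2(\mu)$ norm $(1+\rho^2)^{d_0}\le e^{\rho^2d_0}$. By Cauchy–Schwarz and the choice of $n$,
$$\Pr(e_{m,t}\in\mathcal D)\le e^{\rho^2d_0/2}\Big(\frac M{\delta\sqrt n}\Big)^{1/2}\le\delta.$$
This proves (7). ∎

### B.5 The lower bounds

**Proof of Theorem 2(i), Theorem 2(ii) and Theorem 3(i).** Take $a=0$ and $h=(\alpha B/40)^2$. Suppose that the budget is at most $Kh/2$. For Theorem 2(ii), suppose instead that the total cost is at most $MKh/2$.

In both cases the informed clients' costs sum to at most $M'Kh/2$. Since $Kh\le Td\le M$, each client's cost is at most $M^2$.

Consider the ideal execution. Call a stage *cheap* if it is completed while the informed clients' costs in that stage sum to at most $M'h$. Apply Lemma 6(b) to a PS that is stopped just before this sum would exceed $M'h$. By Markov's inequality, a stage is cheap with probability at most
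$$\frac{4\rho M'\sqrt h}\tau=\frac{4\sqrt h}{\alpha B}=\frac1{10}.$$
Completing all $K$ stages requires at least $K/2$ cheap ones. This has probability at most $1/5$.

If stage $K-1$ is not completed, the output is the same as when that stage has no cap. By Lemma 6(a), the latter output is independent of $u_K$. Hoeffding's inequality shows that it satisfies $\chi_{\tilde u_K}(x_{[K]})>0$ with probability at most $e^{-9d_1/32}\le0.01$.

Let $\mathcal A$ be the event that the protocol halts without completing stage $K-1$ and that its output has $\chi_{\tilde u_K}(x_{[K]})\le0$. We have shown that $\Pr_{\rm ideal}(\mathcal A)\ge0.79$. Lemma 7 gives $\Pr_{\rm real}(\mathcal A)\ge0.69$.

By Lemma 5, with probability at least $0.64$ the rescaled instance satisfies the assumptions and the output is not $\eta$-stationary. Hence some fixed admissible instance makes the protocol fail with probability greater than $1/3$.

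An accurate protocol therefore has budget greater than
$$Kh/2\ge C^{-J}T'\alpha^2B^2.$$
With $M'=M$, its total cost is greater than $M$ times this quantity. Substituting the values of $T'$ and $B$ proves all three statements. ∎

**Proof of Theorem 2(iii).** Take $\ell=\log(100M^3K)$, the function $a$ of Lemma 6(c), and $h=(\alpha B/90)^2/\ell$. The hypothesis on $Q$ ensures $h\ge\ell$. Suppose that the bit budget is at most $Kh/2$. By Lemma 6(c), a stage is again cheap with probability at most $1/10$.

Add to $\mathcal A$ the requirement that the first term in $S$ attains the minimum in every seizure test. By Lemma 6(c) and a union bound, this lowers the ideal probability by at most $MK\cdot M^2e^{-\ell}=0.01$. The real probability of the new event is thus at least $0.68$.

On this event, the execution is unchanged if the adversary instead seizes a client as soon as $(1-a(x))_+<U$. Here $x$ is the number of bits requested from the client so far in the current stage. This rule picks its victims from the costs and its own coins alone, so it defines an adaptive adversary.

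As before, the protocol fails with probability greater than $1/3$ on some admissible instance. The budget of an accurate protocol thus exceeds $Kh/2\ge C^{-J}TQ/\log M$. ∎
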